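# Random-section MCMC for convex Gaussian rare events, at a cost of √d times a polylogarithm. Application to nested risk computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal A\subset\mathbb R^d$ be a closed convex set of standard Gaussian measure $p$, accessible through membership tests. Suppose that a ball contained in $\mathcal A$ and a lower bound $p\ge e^{-\ell}$ are known. We prove that the Gaussian law conditioned on $\mathcal A$ can be sampled, within $\varepsilon$ in total variation, with $\widetilde O(\sqrt d\,\ell^{9})$ tests, and that $p$ can be estimated with relative error of order $\varepsilon$ with $\widetilde O(\sqrt d\,\ell^{10}\varepsilon^{-2})$ tests. The hidden factors are polylogarithmic in $d$, $\ell$, $1/\varepsilon$ and the parameters of the ball. For polynomially small $p$, far fewer tests than dimensions are thus needed, whereas the general algorithms for convex sets have guarantees that are at least quadratic in $d$. The algorithm is a Markov chain which resamples its state on random sections of $\mathcal A$ of dimension $\widetilde O(\ell^2)$. We also give a convex set with $p\asymp1/d$ on which the usual Gaussian rejection kernel needs order $d$ steps, however it is tuned. Applications to nested expectations and to log-concave weights are derived.

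KEYWORDS: rare event, MCMC sampler, Gaussian measure of convex sets, splitting, nested simulation

AMS CLASSIFICATION: 65C05, 65C40, 68W20, 52A20

## 1 Introduction

**Statement of the problem.** Fort, Gobet and Moulines [FGM17] study the nested expectation

$$\mathcal I:=\mathbb E\big[f(Y,\mathbb E[R|Y])\,\big|\,Y\in\mathcal A\big]\tag{1.1}$$

when $p:=\mathbb P(Y\in\mathcal A)$ is small. They approximate the inner expectation by a regression on design points drawn from the law $\mu$ of $Y$ given $\{Y\in\mathcal A\}$. The difficulty due to rarity is then carried by the sampler of $\mu$.

For Gaussian $Y$, their basic sampler is the kernel $\mathsf P_{\rm GL}$ of [GL15]. From $x$, it proposes a point of law $\mathcal N(\rho x,(1-\rho^2)I_d)$ and keeps it if it lies in $\mathcal A$. The probability $p$ is estimated by combining this kernel with splitting. Robustness to the dimension is one of their reasons for preferring MCMC to importance sampling. However, their ergodicity result [FGM17, Corollary 3] is qualitative and needs a condition on the geometry of $\mathcal A$. It does not say how the cost grows with the dimension $d$ and with $1/p$.

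We address this question when $Y$ is Gaussian and $\mathcal A$ is convex, as in all the numerical examples of [FGM17]. Given a ball inside $\mathcal A$ and a bound $p\ge e^{-\ell}$, we sample $\mu$ and estimate $p$ with

$$\sqrt d\times\text{a polynomial in }\ell\text{ and in logarithms of the other data}$$

membership tests, up to the usual factor $\varepsilon^{-2}$ for the estimation (Theorem 2). No assumption is made on the boundary of $\mathcal A$ or on its number of faces.

This cannot be obtained by tuning $\mathsf P_{\rm GL}$, because a few thin directions force its steps to be short in all directions (Proposition 5). We replace the single proposal by all the linear combinations of $n=\widetilde O(\ell^2)$ Gaussian vectors with coefficients in the unit ball. The admissible coefficients form a convex body of dimension $n$, which can be sampled at a cost polynomial in $n$ and polylogarithmic in its thinness. Hypercontractivity shows that this small section represents faithfully any event of probability at least $e^{-\ell}$, whatever $d$ is. The only remaining restriction on the step is that the proposals stay in the Gaussian shell. This is the origin of the factor $\sqrt d$.

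Section 2 contains the algorithm and the main results, and Section 3 their applications. The proofs are in Section 4. Appendix A deals with $\mathsf P_{\rm GL}$.

**Applications.** Convex rare sets include the joint fall of $d$ correlated assets below given levels, and the fall of a long portfolio of lognormal assets, $\{\sum_i a_ie^{y_i}\le s\}$ with $a_i\ge0$. More generally, they include the event that a concave loss exceeds a threshold. Gaussian orthant probabilities are a particular case.

**Literature background and our contributions.** Splitting with Gaussian autoregressive proposals is a standard rare-event method [AB01, GL15]. The dimension-free spectral gaps of [HSV14] for these proposals require a locally Lipschitz potential. Dimension-free sampling for convex Lipschitz potentials is obtained in [GLL22]. A subpolynomial number of first-order queries suffices for smooth well-conditioned potentials [OAI26]. A hard constraint satisfies none of these hypotheses.

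For general convex sets, the reference results come from geometric random walks [DFK91]. Cousins and Vempala [CV18] compute the Gaussian measure of a convex set containing the unit ball with $\widetilde O(d^3)$ tests. From a warm start, the recent bounds for sampling are of order $\widetilde O(d^2)$; see [KVZ24] and [LPST26, Corollary C.26]. These bounds do not improve when $p$ is moderately small, while crude Monte Carlo costs $1/p$. For $p=d^{-3}$ and fixed accuracy, both [CV18] and crude Monte Carlo use about $d^3$ tests to estimate $p$, and Theorem 2 uses $\sqrt d\,(\log d)^{O(1)}$. We know of no earlier bound for general convex sets that is sublinear in $d$ and polynomial in $\log(1/p)$. There is no conflict with the nearly quadratic lower bound for volume computation [RV08], since our bound exceeds $d^2$ when $\ell$ is of order $d$.

Several ingredients are borrowed. Moving through a noisy intermediate point is the principle of the proximal sampler [LST21] and of the multiproposal sampler of [GHKM24]. Lemma 3 below is the variance estimate of [CE22]. That random subspaces sample small sets accurately was shown on the sphere by Klartag and Regev [KR11], and a Gaussian dimension reduction close to Lemma 1 is used in [GKR18]. Our splitting scheme is a discrete version of those of [HS10, GHM11]. The new elements are the section kernel and the inequality of Theorem 1.

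## 2 Algorithm and convergence results

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$ and $\varphi_s$ the density of $\mathcal N(0,sI_d)$. A general covariance reduces to this case by a linear change of variables. When $\gamma(A)>0$, we write $\mu_A:=\gamma(\cdot\,|A)$. The uniform law on the closed unit ball $\mathbb B_n$ of $\mathbb R^n$ is denoted by $\mathsf u$, and the total variation distance by ${\rm TV}$. The letters $c,C$ stand for positive absolute constants that may change from line to line. We assume:

**(H)** The set $\mathcal A$ is closed and convex. We know $\ell\ge1$, $x_{\mathcal A}\in\mathbb R^d$ and $r\in(0,1]$ such that $p:=\gamma(\mathcal A)\ge e^{-\ell}$ and $B(x_{\mathcal A},r)\subset\mathcal A$.

We set $\mu:=\mu_{\mathcal A}$ and $H:=d+|x_{\mathcal A}|^2$.

### 2.1 Algorithm

The kernel depends on a number $L\ge1$ through

$$n:=\lceil(600L)^2\rceil,\qquad \eta:=\frac12\sqrt{\frac{L}{d+L}}.\tag{2.1}$$

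For $x\in\mathbb R^d$ and $\theta\in\mathbb B_n$, put

$$s(\theta):=1-\eta+\eta|\theta|^2\in[\tfrac12,1],\qquad \omega(x,\theta):=\frac{\varphi_1(x)}{\varphi_{s(\theta)}(x)}.$$

> **Algorithm 1: one transition of the kernel $\mathsf P_A$ from $x\in A$.**
>
> 1. With probability $1/2$, return $x$.
> 2. Draw independently $\theta\sim\mathsf u$, $V_0\sim\mathcal N(0,(1-\eta)I_d)$, and a $d\times n$ matrix $G_0$ with i.i.d. $\mathcal N(0,\eta)$ entries.
> 3. Set $\Delta:=(x-V_0-G_0\theta)/s(\theta)$, $V:=V_0+(1-\eta)\Delta$ and $G:=G_0+\eta\Delta\theta^\top$. Then $x=V+G\theta$.
> 4. Draw $\theta'$ uniformly in $K:=\{\vartheta\in\mathbb B_n:V+G\vartheta\in A\}$, and set $x':=V+G\theta'$. If $K$ has zero volume, return $x$.
> 5. Return $x'$ with probability $1\wedge\big(\omega(x',\theta')/\omega(x,\theta)\big)$, and $x$ otherwise.

Only Line 4 involves $A$, and one test for $K$ costs at most one test for $A$. We implement this line with the following classical result, which combines rounding and hit-and-run.

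**Uniform sampler** ([LV06a, LV06b]). *There is a randomized algorithm with the following property. Its input is a membership test for a convex set $K\subset\mathbb B_n$, a point $\theta$, and numbers $\varrho,t\in(0,1/2)$. If $B(\theta,\varrho)\subset K$, its output is within $t$ of the uniform law on $K$ in total variation. It uses at most $Cn^4\log^C(n/(\varrho t))$ tests, and a number of operations polynomial in $n$ and $\log(1/(\varrho t))$.*

Let $\widetilde{\mathsf P}_A$ be the kernel obtained by calling this sampler in Line 4, with the current $\theta$. If the sampler exceeds its budget or returns a point outside $K$, the chain stays at $x$.

To reach $\mathcal A$, we go through its dilates. Fix a tolerance $\delta\in(0,1/4]$ and put $\lambda_i:=(1-\delta/H)^{-i}$. Let $I$ be the least positive integer such that $r\lambda_{I-1}\ge|x_{\mathcal A}|+\sqrt{d/\delta}$. Define the increasing sets

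$$\mathcal A_i:=x_{\mathcal A}+\lambda_i(\mathcal A-x_{\mathcal A})\quad(0\le i<I),\qquad\mathcal A_I:=\mathbb R^d.$$

The index $\iota(x):=\min\{i:x\in\mathcal A_i\}$ is computed by bisection. The other parameters are, in this order,

$$J:=\lceil\log_2(2e^{2\ell}/\delta)\rceil,\qquad\zeta:=\frac{\delta}{4IJ},\qquad L:=\ell+\log\frac{1500\sqrt{2d}}{\zeta^2},\tag{2.2}$$

then $n$ and $\eta$ given by (2.1), and finally

$$k:=\Big\lceil\frac{1500}{\eta}\log\frac1\zeta\Big\rceil,\qquad t:=\frac{\zeta}{k(H+n+2)},\qquad\varrho:=\frac{t^2r}{4\sqrt{dn}}.\tag{2.3}$$

> **Algorithm 2: one splitting run with tolerance $\delta$.**
>
> 1. Draw $X_0\sim\gamma$.
> 2. For $j=0,\dots,J$, compute $i_j:=\iota(X_j)$.
>    - If $i_j=0$, return $(X_j,j)$.
>    - Otherwise, if $j<J$, obtain $X_{j+1}$ by $k$ transitions of $\widetilde{\mathsf P}_{\mathcal A_{i_j}}$ started at $X_j$.
> 3. Return $(x_{\mathcal A},J)$.

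### 2.2 Convergence results for the section kernel

For a kernel $\mathsf P$ reversible with respect to $\mu_A$, its Dirichlet form is
$$\mathcal E(h):=\frac12\iint(h(x)-h(x'))^2\,\mu_A({\rm d}x)\,\mathsf P(x,{\rm d}x').$$

**Theorem 1.** *Let $A\subset\mathbb R^d$ be closed and convex with $\gamma(A)>0$, let $L\ge1$, and define $n,\eta$ by (2.1). The kernel $\mathsf P_A$ is reversible with respect to $\mu_A$. For every measurable $h:A\to[0,1]$,*

$$\mathcal E(h)\ge\frac{\eta}{750}\,{\rm Var}_{\mu_A}(h)-\frac{e^{-L}}{\gamma(A)}.\tag{2.4}$$

*Consequently, for every $k\ge0$,*

$${\rm Var}_{\mu_A}(\mathsf P_A^kh)\le e^{-\eta k/750}+\frac{750\,e^{-L}}{\eta\,\gamma(A)}.\tag{2.5}$$

*Proof.* See Section 4.1. □

The last term of (2.5) is negligible once $L$ exceeds $\log(1/\gamma(A))$ by a logarithmic amount. Up to this term, the chain relaxes in $O(\sqrt{1+d/L})$ steps. The shape of $A$ plays no role, and its rarity only determines the dimension of the sections.

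### 2.3 Convergence results for the sampling of $\mu$ and the estimation of $p$

**Theorem 2.** *Assume (H). Let $\varepsilon\in(0,1/4]$ and $D:=H\ell/(r\varepsilon)$.*

*(i) The point returned by Algorithm 2 with $\delta=\varepsilon$ has a law within $\varepsilon$ of $\mu$ in total variation. The number of membership tests is at most*
$$C\sqrt d\;\ell^{9}(\log D)^C.$$

*(ii) Let $m:=\lceil64\ell/\varepsilon^2\rceil$. Let $\overline N$ be the average of the integers returned by $m$ independent runs with $\delta=1/(8m)$, and set $\widehat p:=e^{-\overline N}$. Then $\mathbb P(|\log(\widehat p/p)|\le\varepsilon)\ge3/4$. The total number of tests is at most*
$$C\sqrt d\;\ell^{10}\varepsilon^{-2}(\log D)^C.$$

*The number of arithmetic operations and scalar random draws is at most $d^{3/2}(\ell\log D)^C$ in (i), and $\varepsilon^{-2}$ times this in (ii).*

*Proof.* See Section 4.2. □

Taking the median of independent estimates raises the confidence in (ii) at the usual logarithmic cost.

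### 2.4 Range of the improvement

Suppose that $\varepsilon$ is fixed and that $|x_{\mathcal A}|$ and $1/r$ are polynomial in $d$. If $\ell=d^{o(1)}$, both tasks cost at most $d^{1/2+o(1)}$ tests. The estimation bound improves on $d^3$ whenever $\ell\le d^{1/4-a}$ for some $a>0$.

The powers of $\ell$ come mostly from the cost $n^4=\widetilde O(\ell^8)$ of the uniform sampler. Any other polynomial sampler would change these powers and leave the factor $\sqrt d$ unchanged. The constants are large and have not been optimized, and we make no claim about practical performance. We do not prove that the exponent $1/2$ is optimal among all algorithms.

## 3 Applications

### 3.1 Nested risk computations

Consider (1.1) with $Y\sim\gamma$, and put $\phi_\star(y):=\mathbb E[R|Y=y]$. Let $\psi_\star$ be the $L_2(\mu)$ projection of $\phi_\star$ on the span of $b$ given functions of $L_2(\mu)$.

Produce design points $X^{(1)},\dots,X^{(M)}$ by independent runs of Algorithm 2 with $\delta=\varepsilon/M$. As in [FGM17], draw one response at each point, compute the least-squares fit $\widehat\phi_M$, and set
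$$\widehat{\mathcal I}_M:=\frac1M\sum_{j=1}^Mf\big(X^{(j)},\widehat\phi_M(X^{(j)})\big).$$

**Corollary 3.** *Assume (H), and let $\varepsilon,D$ be as in Theorem 2. Suppose that $\phi_\star\in L_2(\mu)$, that $f$ is $C_f$-Lipschitz in its second variable, that ${\rm Var}(R|Y=y)\le\sigma^2$ on $\mathcal A$, and that $v_f:={\rm Var}_\mu f(\cdot,\phi_\star(\cdot))<\infty$. Put*

$$e_M:=C_f\Big(\frac{\sigma^2b}{M}+|\psi_\star-\phi_\star|^2_{L_2(\mu)}\Big)^{1/2}+\sqrt{\frac{v_f}M}.$$

*Then $\mathbb P(|\widehat{\mathcal I}_M-\mathcal I|>u\,e_M)\le u^{-2}+\varepsilon$ for all $u>0$. The method uses $M$ inner draws and at most $CM\sqrt d\,\ell^9\log^C(MD)$ membership tests.*

*Proof.* For an i.i.d. design of law $\mu$, Theorems 1 and 4 of [FGM17] bound the root mean square error by $e_M$. By Theorem 2, our design is within $\varepsilon$ of such a design in total variation. Markov's inequality concludes. □

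Thus, for convex sets, the ergodicity assumptions of [FGM17] are replaced by an explicit cost.

### 3.2 Log-concave weights

The result extends to soft constraints, such as exponential tilts of a concave loss, with no Lipschitz or smoothness assumption.

**Corollary 4.** *Let $U:\mathbb R^d\to[0,+\infty]$ be convex and lower semicontinuous. Suppose that we know $\ell\ge1$, $x_0$ and $r\in(0,1]$ such that $\int e^{-U}{\rm d}\gamma\ge e^{-\ell}$ and $U\le\ell$ on $B(x_0,r)$. For $\varepsilon\in(0,1/4]$, the law proportional to $e^{-U}\gamma$ can be sampled within $\varepsilon$ in total variation with $C\sqrt d\,\ell^{18}(\log D)^C$ evaluations of $U$, where $D:=(d+|x_0|^2)\ell/(r\varepsilon)$.*

*Proof.* See Section 4.3. □

### 3.3 An example where the rejection kernel is slow

Consider the following convex subset of $\mathbb R^{d+2}$:

$$\mathcal A^{(d)}:=\Big\{(v,z)\in\mathbb R^2\times\mathbb R^d:\ \frac{|v|}2+\frac{|z|}{\sqrt d}\le1\Big\}.$$

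For $d\ge4$, it contains the unit ball.

**Proposition 5.** *For all large $d$, $c/d\le\gamma(\mathcal A^{(d)})\le C/d$. Moreover, the function $h(v,z):=(1+\sin z_1)/2$ satisfies*
$${\rm Var}_{\mu_{\mathcal A^{(d)}}}(\mathsf P_{\rm GL}^kh)\ge c-Ck/d$$
*for every $\rho\in[0,1)$ and every $k\ge0$.*

*Proof.* See Appendix A. □

On this set, $\mathsf P_{\rm GL}$ needs order $d$ tests to decorrelate, as does crude rejection. Algorithm 2 produces a sample of fixed accuracy with $\sqrt d\,(\log d)^{O(1)}$ tests.

## 4 Proofs of the results of Sections 2 and 3

### 4.1 Proof of Theorem 1

We begin with three lemmas. Convexity is only used in the third.

**Lemma 1.** *Let $G$ be a $d\times n$ matrix with i.i.d. $\mathcal N(0,\eta)$ entries. For a measurable set $S\subset\mathbb R^d\times[0,1]$, define*
$$Z_S:=\int\mathbf 1_S(G\theta,|\theta|)\,\mathsf u({\rm d}\theta),\qquad m_S:=\mathbb E Z_S.$$
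*Then*
$$\sqrt{{\rm Var}\,Z_S}\le\tfrac1{10}(m_S+e^{-L}).\tag{4.1}$$
*Moreover, if $S,T\subset Q$, then, with the convention $0/0=0$,*
$$\mathbb E\Big[\frac{Z_SZ_T}{Z_Q}\Big]\ge\frac1{12}\Big(\frac{m_Sm_T}{m_Q}-e^{-L}\Big).\tag{4.2}$$

*Proof.* Write $G=\sqrt\eta\,W$. Fix a radius $u\in[0,1]$ and set
$$F(w):=\tfrac12\big(\mathbf 1_S(u\sqrt\eta\,w,u)+e^{-L}\big)\in[0,1],\qquad\bar m:=\int F\,{\rm d}\gamma\ge e^{-2L}.$$
Let $\overline Z$ be the average of $F(W\vartheta)$ over $\vartheta$ in the unit sphere of $\mathbb R^n$. Its mean is $\bar m$.

For unit vectors $\vartheta,\vartheta'$, the vectors $W\vartheta$ and $W\vartheta'$ are standard Gaussian with correlation $\tau:=\langle\vartheta,\vartheta'\rangle$. The two-function form of hypercontractivity [Nel73] gives
$$\mathbb E[F(W\vartheta)F(W\vartheta')]\le\|F\|^2_{L_{1+|\tau|}(\gamma)}\le\bar m^{2/(1+|\tau|)}\le\bar m^{2-2|\tau|}\le\bar m^2e^{4L|\tau|}.$$
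For $\tau<0$, it is applied to the pair $F$, $F(-\,\cdot)$.

Now take $\vartheta,\vartheta'$ independent and uniform on the sphere. Then $\tau$ is symmetric and $\mathbb E\tau^{2j}\le(2j-1)!!\,n^{-j}$. Hence $\mathbb E\tau^2\le1/n$ and $\mathbb Ee^{\lambda\tau}\le e^{\lambda^2/(2n)}$. By the inequality $e^y-1\le ye^y$ and Cauchy–Schwarz,
$$\frac{{\rm Var}\,\overline Z}{\bar m^2}\le\mathbb Ee^{4L|\tau|}-1\le\frac{4L}{\sqrt n}\sqrt{2e^{32L^2/n}}\le\frac1{100}.$$
The spherical average of $\mathbf 1_S$ at radius $u$ is $2\overline Z-e^{-L}$. Its standard deviation is therefore at most $(m_u+e^{-L})/10$, where $m_u$ is its mean. Integrating over the radius with Minkowski's inequality proves (4.1).

If $m_S\wedge m_T<e^{-L}$, the right-hand side of (4.2) is negative, because $m_S\vee m_T\le m_Q$. Otherwise, by (4.1) and Chebyshev's inequality, each of $Z_S,Z_T,Z_Q$ differs from its mean by more than half of that mean with probability at most $4/25$. With probability at least $1/2$, none of them does, and then $Z_SZ_T/Z_Q\ge m_Sm_T/(6m_Q)$. □

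Put $w:=\sqrt{L(d+L)}$ and
$$\Theta:=\{\theta\in\mathbb B_n:1-|\theta|^2\le2L/n\},\qquad\mathcal S:=\{x\in\mathbb R^d:\big||x|^2-d\big|\le4w\}.$$

**Lemma 2.** *We have $\mathsf u(\Theta^c)\le e^{-L}$ and $\gamma(\mathcal S^c)\le2e^{-L}$. For $\theta\in\Theta$, the law $\mathcal N(0,s(\theta)I_d)$ gives mass at most $2e^{-L}$ to $\mathcal S^c$. Finally, $|\log\omega|\le1$ on $\mathcal S\times\Theta$.*

*Proof.* First, $\mathsf u(\Theta^c)=(1-2L/n)^{n/2}\le e^{-L}$. By [LM00, Lemma 1], a chi-square variable $\chi$ with $d$ degrees of freedom satisfies
$$|\chi-d|\le2\sqrt{dL}+2L\le2\sqrt2\,w$$
with probability at least $1-2e^{-L}$. This bounds $\gamma(\mathcal S^c)$.

Let $\theta\in\Theta$, $s:=s(\theta)$ and $a:=1/s-1$. By (2.1),
$$0\le1-s\le a\le\frac{4\eta L}n\le\frac1{4w}.$$
Thus $|s\chi-d|\le|\chi-d|+d/(4w)\le|\chi-d|+w/4$, which gives the third assertion. Lastly,
$$\log\omega(x,\theta)=\frac a2(|x|^2-d)+\frac d2\big(a-\log(1+a)\big).$$
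For $x\in\mathcal S$, this is at most $2aw+da^2/4\le1$ in absolute value. □

**Lemma 3** (see [CE22]). *Let $X=V+V'$, where $V\sim\mathcal N(0,\alpha I_d)$ and $V'\sim\mathcal N(0,\beta I_d)$ are independent and $\alpha,\beta>0$. Let $A$ be convex with positive measure. Under the probability conditioned on $\{X\in A\}$, every bounded $h$ satisfies*
$$\mathbb E\big[{\rm Var}(h(X)|V)\big]\ge\frac\beta{\alpha+\beta}\,{\rm Var}\,h(X).$$

*Proof.* Put $s:=\alpha+\beta$. Given $X$, the law of $V$ is $\mathcal N(\alpha X/s,(\alpha\beta/s)I_d)$, with or without the conditioning. Up to a scale factor, $V$ is thus the observation $uX+B_u$ at time $u_\star:=\alpha/(\beta s)$, where $B$ is a Brownian motion independent of $X$.

The law of $X$ given the observations up to time $u$ depends only on the last one. It is a Gaussian law of covariance $(1/s+u)^{-1}I_d$ restricted to $A$. By the Brascamp–Lieb inequality [BL76], its covariance is at most $(1/s+u)^{-1}I_d$.

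Write ${\rm Var}_u$ and ${\rm Cov}_u$ for moments under this conditional law. The conditional mean of $h(X)$ is a martingale. By the filtering equation, its quadratic variation has density
$$|{\rm Cov}_u(h(X),X)|^2\le\frac{{\rm Var}_u\,h(X)}{1/s+u}.$$
Hence $g(u):=\mathbb E[{\rm Var}_u\,h(X)]$ satisfies $g'(u)\ge-g(u)/(1/s+u)$. It follows that $g(u_\star)\ge g(0)/(1+su_\star)=\beta g(0)/s$. □

*Proof (of Theorem 1).* In this proof, $p$ stands for $\gamma(A)$, and $h$ is extended by zero outside $A$. Expectations refer to the following reference law. The variables $V,G,\theta,\theta'$ are independent, $(V,G)$ is distributed as $(V_0,G_0)$ in Algorithm 1, and $\theta,\theta'\sim\mathsf u$. Set
$$X:=V+G\theta,\qquad X':=V+G\theta',\qquad Z:=\mathbb P(X\in A\,|\,V,G).$$

*Reversibility.* Given $\theta$, the law of $X$ is $\mathcal N(0,s(\theta)I_d)$. Lines 2 and 3 of Algorithm 1 are the Gaussian conditioning formula: they draw $(V,G)$ from its reference law given $\theta$ and $X=x$.

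If $x\sim\mu_A$, the triple $(V,G,\theta)$ of the algorithm therefore has density $\mathbf 1_A(X)\omega(X,\theta)/p$ with respect to the reference law. By Fubini's theorem, $Z>0$ almost surely on $\{X\in A\}$. Line 4 multiplies the density by $\mathbf 1_A(X')/Z$. So the accepted moves have the weight
$$\frac{\mathbf 1_A(X)\mathbf 1_A(X')}{2pZ}\,\big(\omega(X,\theta)\wedge\omega(X',\theta')\big).\tag{4.3}$$
It is symmetric in $(\theta,\theta')$, which proves reversibility.

*Removing the matrix $G$.* Define the events
$$\mathcal B:=\{X\in A\cap\mathcal S,\ \theta\in\Theta\},\qquad\mathcal F:=\{X\notin\mathcal S\text{ or }\theta\notin\Theta\},$$
and define $\mathcal B'$ like $\mathcal B$, with $(X',\theta')$. Lemma 2 gives $\mathbb P(\mathcal F)\le3e^{-L}$. Together with (4.3), it also gives
$$\mathcal E(h)\ge\frac1{4ep}\,\mathbb E[\mathcal T],\qquad\mathcal T:=(h(X)-h(X'))^2\,\frac{\mathbf 1_{\mathcal B}\mathbf 1_{\mathcal B'}}Z.\tag{4.4}$$

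For $y,y'\in[0,1]$, we have the identity
$$(y-y')^2=2\iint_{0<a<b<1}\big(\mathbf 1_{\{y\le a,\,y'>b\}}+\mathbf 1_{\{y'\le a,\,y>b\}}\big)\,{\rm d}a\,{\rm d}b.\tag{4.5}$$
Condition on $V$. The events $\mathcal B\cap\{h(X)\le a\}$, $\mathcal B\cap\{h(X)>b\}$ and $\{X\in A\}$ then depend only on $(G\theta,|\theta|)$. Apply (4.2) to them and integrate over $a<b$. Using (4.5) on both sides, we obtain
$$\mathbb E[\mathcal T|V]\ge\frac1{12}\Big(\frac{\mathcal D(V)}{m(V)}-2e^{-L}\Big),\tag{4.6}$$
where
$$m(V):=\mathbb P(X\in A|V),\qquad\mathcal D(V):=\mathbb E\big[(h(X_1)-h(X_2))^2\mathbf 1_{\mathcal B_1}\mathbf 1_{\mathcal B_2}\,\big|\,V\big].$$
Here the subscripts denote two copies of $(X,\theta)$ that are independent given $V$. They no longer share the matrix $G$.

Let
$$v(V):=\min_{y\in[0,1]}\mathbb E\big[(h(X)-y)^2\mathbf 1_A(X)\,\big|\,V\big].$$
If each $\mathcal B_i$ is replaced by $\{X_i\in A\}$, then $\mathcal D(V)$ becomes $2m(V)v(V)$. This replacement increases it by at most $2m(V)\mathbb P(\mathcal F|V)$. Hence (4.4) and (4.6) yield
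$$\mathcal E(h)\ge\frac1{24ep}\big(\mathbb E\,v(V)-4e^{-L}\big).\tag{4.7}$$

*Using convexity.* Conditioning on $\theta$ as well as on $V$ can only decrease the expected minimum. For a fixed $\theta\in\Theta$, apply Lemma 3 with $\alpha=1-\eta$ and $\beta=\eta|\theta|^2$. Then $\beta/(\alpha+\beta)\ge\eta/2$, and so
$$\mathbb E\,v(V)\ge\frac\eta2\int_\Theta\ \min_{y\in[0,1]}\int_A(h(x)-y)^2\varphi_{s(\theta)}(x)\,{\rm d}x\ \mathsf u({\rm d}\theta).$$
By Lemma 2, $\varphi_{s(\theta)}\ge\varphi_1/e$ on $\mathcal S$, $\gamma(\mathcal S^c)\le2e^{-L}$ and $\mathsf u(\Theta)\ge1/2$. Therefore
$$\mathbb E\,v(V)\ge\frac\eta{4e}\big(p\,{\rm Var}_{\mu_A}(h)-2e^{-L}\big).$$
Inserting this in (4.7) proves (2.4), since $96e^2<750$.

*Decay of the variance.* By Line 1 of Algorithm 1, the spectrum of $\mathsf P_A$ lies in $[0,1]$. Hence
$${\rm Var}_{\mu_A}(\mathsf P_Ah)\le{\rm Var}_{\mu_A}(h)-\mathcal E(h)\le\Big(1-\frac\eta{750}\Big){\rm Var}_{\mu_A}(h)+\frac{e^{-L}}p.$$
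The function $\mathsf P_Ah$ again takes values in $[0,1]$. Iterating gives (2.5). □

### 4.2 Proof of Theorem 2

**Lemma 4.** *For every closed set $A$ and every $u\in(0,1)$,*
$$\gamma\big((1-u)A+ux_{\mathcal A}\big)\ge(1-uH)\,\gamma(A).$$

*Proof.* We have $|(1-u)x+ux_{\mathcal A}|^2\le|x|^2+u|x_{\mathcal A}|^2$. A change of variables bounds the left-hand side from below by $(1-u)^de^{-u|x_{\mathcal A}|^2/2}\gamma(A)$, which is at least $(1-uH)\gamma(A)$. □

**Lemma 5.** *Let $A$ be one of the sets $\mathcal A_i$. Then*
$$\int{\rm TV}\big(\widetilde{\mathsf P}_A(x,\cdot),\mathsf P_A(x,\cdot)\big)\,\mu_A({\rm d}x)\le(H+n+2)t=\zeta/k.$$

*Proof.* Run Lines 2 and 3 of Algorithm 1 from $x\sim\mu_A$. By Jensen's inequality,
$$\mathbb E|x|^2\le4\log\mathbb Ee^{|x|^2/4}\le4\log(2^{d/2}e^\ell)\le2d+4L.$$
Since $\eta\le s(\theta)$, the operator norm of $G$ satisfies $\|G\|\le\|G_0\|+|x|+|V_0+G_0\theta|$. Thus
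$$\mathbb E\|G\|\le\sqrt{dn}+\sqrt{2d+4L}+\sqrt d\le4\sqrt{dn}.$$
Consider the three conditions
$$x\in(1-t)A+tx_{\mathcal A},\qquad|\theta|\le1-t,\qquad\|G\|\le4\sqrt{dn}/t.$$
They fail with probabilities at most $Ht$ (by Lemma 4), $nt$ and $t$ respectively.

Since $A$ is convex and contains $B(x_{\mathcal A},r)$, the first condition implies $B(x,tr)\subset A$. Together, the three conditions imply $B(\theta,\varrho)\subset K$. In that case, the error of the uniform sampler is at most $t$. □

Write $\mu_i:=\mu_{\mathcal A_i}$ and $q_i:=1-\gamma(\mathcal A_{i-1})/\gamma(\mathcal A_i)$ for $1\le i\le I$. Then
$$q_i\le\delta,\qquad\sum_{i=1}^I-\log(1-q_i)=\log(1/p)\le\ell.\tag{4.8}$$
For $i<I$, the first inequality is Lemma 4 with $u=\delta/H$. For $i=I$, it follows from $\mathcal A_{I-1}\supset B(0,\sqrt{d/\delta})$ and Markov's inequality.

*The ideal run.* Modify Algorithm 2 by drawing $X_{j+1}$ exactly from $\mu_{i_j}$, given the past, and by removing the limit $J$. Let $N$ be the first $j$ such that $i_j=0$.

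For each $i$, the first point whose index is at most $i$ has law $\mu_i$, independently of the earlier indices. In particular, $X_N\sim\mu$. By downward induction on $i$, it also follows that the counts $N_i:=\#\{j:i_j=i\}$, $1\le i\le I$, are independent, with $\mathbb P(N_i\ge j)=q_i^{\,j}$. Since $N=\sum_iN_i$, (4.8) gives
$$\log\frac1p\le\mathbb EN=\sum_i\frac{q_i}{1-q_i}\le\frac{\log(1/p)}{1-\delta},\qquad{\rm Var}\,N=\sum_i\frac{q_i}{(1-q_i)^2}\le2\ell.\tag{4.9}$$
Moreover,
$$\mathbb E\,2^N=\prod_i\Big(1+\frac{q_i}{1-2q_i}\Big)\le e^{2\ell},$$
so that $\mathbb P(N>J)\le\delta/2$.

*The error of one stage.* When $q_i>0$, let $\sigma_i$ be $\gamma$ conditioned on $\mathcal A_i\setminus\mathcal A_{i-1}$, and let $h_i$ be the indicator of this set. Since $\eta\ge1/(2\sqrt{2d})$, the choices (2.2) and (2.3) make both terms of (2.5) at most $\zeta^2$. By reversibility,
$$q_i\,{\rm TV}(\sigma_i\mathsf P_{\mathcal A_i}^k,\mu_i)=\tfrac12\big\|\mathsf P_{\mathcal A_i}^kh_i-q_i\big\|_{L_1(\mu_i)}\le\zeta.$$
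Next, $q_i\sigma_i\le\mu_i$, and therefore $q_i\sigma_i\mathsf P^j_{\mathcal A_i}\le\mu_i$ for all $j$. Replacing the $k$ transitions one at a time and using Lemma 5 gives
$$q_i\,{\rm TV}(\sigma_i\widetilde{\mathsf P}^k_{\mathcal A_i},\sigma_i\mathsf P^k_{\mathcal A_i})\le\zeta.$$
Thus
$$q_i\,{\rm TV}(\sigma_i\widetilde{\mathsf P}^k_{\mathcal A_i},\mu_i)\le2\zeta.\tag{4.10}$$

*Comparison of the two runs.* In either run, $(i_0,\dots,i_j,X_j)$ is a Markov chain in $j$, which we freeze once $i_j=0$. In the ideal run, given the indices and $i_j=i\ge1$, the point $X_j$ has law $\sigma_i$. Also $\mathbb P(i_j=i)\le q_i$, because on this event $X_j$ was drawn from some $\mu_{i'}$ with $i'\ge i$.

By (4.10), applying one actual stage to the ideal law creates an error of at most $2I\zeta$. Markov kernels contract total variation, so the error after $J$ stages is at most $2IJ\zeta=\delta/2$. Adding $\mathbb P(N>J)$, we conclude that the output of Algorithm 2 is within $\delta$ of the ideal pair $(X_N,N)$. This proves the accuracy claimed in (i).

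For (ii), couple the $m$ runs with independent ideal runs. Their outputs all agree with probability at least $1-m\delta=7/8$. By (4.9), the ideal average estimates $\log(1/p)$ with a bias of at most $2\ell\delta\le\varepsilon/2$. It deviates from its mean by more than $\varepsilon/2$ with probability at most $8\ell/(m\varepsilon^2)\le1/8$. The accuracy claimed in (ii) follows.

*Cost.* Let $D_\delta:=H\ell/(r\delta)\ge4$. The definitions give $I\le CD_\delta^2$, and then
$$J+L\le C\ell\log D_\delta,\qquad k\le C\sqrt d\log D_\delta,\qquad\log\frac n{\varrho t}\le C\log D_\delta.$$
A run makes at most $Jk$ calls to the uniform sampler, in dimension $n\le CL^2$, and at most $J+1$ bisections. It therefore uses at most $C\sqrt d\,\ell^9(\log D_\delta)^C$ tests. Each test and each execution of Lines 2, 3 and 5 needs $O(dn)$ further operations. Finally, $D_\delta=D$ in (i), while $D_\delta\le CD^2$ and $m\le C\ell/\varepsilon^2$ in (ii). □

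### 4.3 Proof of Corollary 4

Let $a:=\ell+\log(4/\varepsilon)$ and $Z_U:=\int e^{-U}{\rm d}\gamma$. The set
$$\mathcal A:=\{(x,v)\in\mathbb R^{d+1}:a(v-a)\ge U(x)\}$$
is closed and convex. It contains the ball of radius $r$ centred at $(x_0,a+2)$, and a membership test costs one evaluation of $U$.

Use the variable $y:=a(v-a)$. Let $\pi$ be the probability with density $\varphi_1(x)e^{-y}\mathbf 1_{\{y\ge U(x)\}}/Z_U$. Its first marginal is the target law, and $\pi(y>a)\le e^{-a}/Z_U\le\varepsilon/4$. The law $\mu_{\mathcal A}$ is proportional to $e^{-y^2/(2a^2)}\pi$, and
$$\gamma(\mathcal A)=\frac{e^{-a^2/2}Z_U}{a\sqrt{2\pi}}\int e^{-y^2/(2a^2)}\,\pi({\rm d}x,{\rm d}y)\ge e^{-Ca^2}.$$

Accept a sample of $\mu_{\mathcal A}$ with probability $e^{(y^2/a^2-1)/2}\mathbf 1_{\{y\le a\}}$. The accepted sample has law $\pi(\cdot\,|\,y\le a)$, and the acceptance probability is at least $e^{-1/2}\pi(y\le a)>1/2$.

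Make $T:=\lceil\log_2(4/\varepsilon)\rceil$ independent trials. In each of them, use Theorem 2(i) with tolerance $\varepsilon/(4T)$ and with $Ca^2$ in place of $\ell$. Return the first accepted $x$, or $x_0$ if there is none. The truncation of $y$, the absence of an acceptance and the sampling errors each contribute at most $\varepsilon/4$. The cost bound follows from $a\le C\ell\log D$. □

## A The rejection kernel on the set $\mathcal A^{(d)}$

We prove Proposition 5. Write $A:=\mathcal A^{(d)}=\{|v|\le a(z),\ |z|\le\sqrt d\}$, where $a(z):=2(1-|z|/\sqrt d)_+$. Then
$$(1-|z|^2/d)_+\le a(z)\le2(1-|z|^2/d)_+.$$
For a standard Gaussian $z$, this gives $\|a(z)\|_6\le C/\sqrt d$. Hence
$$p:=\gamma(A)=\mathbb E\big[1-e^{-a(z)^2/2}\big]\le C/d.$$

By the central limit theorem, the event
$$\{1/2\le|z_1|\le1,\ \ z_2^2+\dots+z_d^2\le d-1-\sqrt d\}$$
has probability at least $c$ for large $d$. On this event, $a(z)\ge d^{-1/2}$, so $p\ge c/d$. By symmetry, $h$ has mean $1/2$ under $\mu_A$. The same event then shows that
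$${\rm Var}_{\mu_A}(h)=\frac1{4p}\,\mathbb E\big[(1-e^{-a(z)^2/2})\sin^2z_1\big]\ge c.$$

Let $(v,z)$ and $(v',z')$ be standard Gaussian vectors with correlation $\rho$. The density of $v$ is at most $1/(2\pi)$, and that of $v'$ given $v$ is at most $1/(2\pi(1-\rho^2))$. Given $(z,z')$, both points therefore lie in $A$ with probability at most $a(z)^2a(z')^2/(4(1-\rho^2))$. By Hölder's inequality, the Dirichlet form of $\mathsf P_{\rm GL}$ satisfies
$$\mathcal E(h)\le\frac{\mathbb E\big[a(z)^2a(z')^2(z_1-z_1')^2\big]}{p\,(1-\rho^2)}\le\frac{\|a(z)\|_6^4\,\|z_1-z_1'\|_6^2}{p\,(1-\rho^2)}\le\frac Cd,$$
because $z_1-z_1'$ is centred Gaussian with variance $2(1-\rho)$.

Finally, $1-\lambda^{2k}\le2k(1-\lambda)$ on $[-1,1]$. The spectral theorem gives
$${\rm Var}_{\mu_A}(\mathsf P_{\rm GL}^kh)\ge{\rm Var}_{\mu_A}(h)-2k\,\mathcal E(h)\ge c-Ck/d.\qquad\square$$
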